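# Riemannian Conjugate Gradient Methods without Scaling: A Necessary and Sufficient Condition for Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence proofs for the Riemannian Fletcher–Reeves and Dai–Yuan methods require that a search direction does not grow when it is carried to the next iterate. This property is either assumed or enforced by scaling. We determine exactly when scaling can be omitted, for inverse retractions and vector transports alike. In every dimension greater than one, the unscaled methods are globally convergent if and only if the map that carries the direction is nonexpansive in some conformally equivalent metric. For second-order retractions, the inequality assumed by Ring and Wirth is therefore necessary as well as sufficient. For strongly convex functions, convergence is decided by a cubic form built from the accelerations of the forward and backward retractions. Scaling turns out to be indispensable for standard choices on the Stiefel and fixed-rank manifolds. With the QR retraction on the rotation group, there is a polynomial on which the unscaled methods with exact line search fail from an open set of initial points.

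**Keywords:** Riemannian optimization, conjugate gradient method, inverse retraction, vector transport, scaling, global convergence

## 1 Introduction

Conjugate gradient (CG) methods are among the standard solvers for the problem

$$\min\ f(x)\ \text{ s.t. }\ x\in\mathcal M, \tag{1}$$

where $f$ is a smooth function on a Riemannian manifold $\mathcal M$. At each iteration, they replace the previous search direction $\xi_k$ by a tangent vector $\eta_k$ at the new point. This vector is obtained from a vector transport [1] or, as proposed by Zhu and Sato [19], from the inverse of a second retraction.

The convergence theory of the Fletcher–Reeves [6] and Dai–Yuan [5] methods on manifolds rests on the inequality

$$\|\eta_k\|\le\|\xi_k\|. \tag{2}$$

Ring and Wirth [12] assumed (2). It fails for as common a choice as the differentiated QR retraction [17, Example 2.1]. Sato and Iwai [18] enforced it by multiplying $\eta_k$ by $s_k=\min\{1,\|\xi_k\|/\|\eta_k\|\}$. This scaling was then adopted for the Dai–Yuan method [16], for hybrid and Hager–Zhang methods [14, 15], for inverse retractions [19], and in the general framework [17]. The textbook method [1, Section 8.3] has no scaling. Sato and Iwai observed numerically that it can stall on a sphere with a specially designed metric. To our knowledge, however, failure has not been proved, and it is not known which retractions require scaling.

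The closest Euclidean results are the following. Powell [11] showed that the Fletcher–Reeves method can take long sequences of tiny steps. Gilbert and Nocedal [7] showed that convergence can be lost if the CG parameter may exceed the Fletcher–Reeves value by a constant factor. Hu and Storey [9] proved convergence under a bound on the products of such factors. Recent counterexamples in vector optimization [10] concern the line search. In our setting, the excess factor cannot be chosen: it is dictated by the geometry, and it tends to one with the step length.

The purpose of this paper is to settle the question. The formulation in [19] suggests how. With an inverse retraction, $\|\eta_k\|/\|\xi_k\|$ is a function of two points, so it can be multiplied around a closed chain of points. We obtain three results.

First, the unscaled methods are globally convergent if and only if no such product exceeds one. Equivalently, (2) must hold for all steps after a conformal change of metric (Theorem 1). Second, for strongly convex functions only the first-order part of this condition matters. If that part is violated locally, the iterates can circle a nondegenerate minimizer forever (Theorem 2). Third, we apply these criteria to practical retractions. All four implementations of Algorithm 1 in [19] need their scaling, and for the QR retraction the failure can persist under perturbation of the objective function and the initial point (Theorem 3).

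The main tool is a differential equation for the regime described by Powell. In that regime the iterates glide along a level set of $f$. Any sufficiently curved arc can be made a gliding path, and an expanding circuit of such arcs is shadowed by a true run.

Section 2 fixes notation, and Section 3 describes the unscaled algorithm. The characterization is proved in Section 4 and applied in Section 5. Section 6 presents the robust example, and Section 7 concludes.

## 2 Notation and preliminaries

### 2.1 Notation

Throughout, $\mathcal M$ is a connected Riemannian manifold of dimension at least two, and smooth means $C^\infty$. We write $\pi:T\mathcal M\to\mathcal M$ for the bundle projection, $\nabla f$ and $\operatorname{Hess}f$ for the Riemannian gradient and Hessian, and $\mathrm D/\mathrm dt$ for the covariant derivative along a curve. Base points are omitted from norms and inner products.

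### 2.2 Preliminaries

Let $R=R^{\rm fw}$ be a retraction [1] defined on an open neighborhood $\mathcal D$ of the zero section of $T\mathcal M$. The elements of $\mathcal D$ are the admissible steps. We make the following standing assumption.

**Assumption 1** *The differential $\mathrm DR_x(v)$ is invertible for all $v$ in a dense subset of $\mathcal D$.*

This holds if $\mathcal D$ is sufficiently small. It also holds for every real-analytic retraction when the fibers of $\mathcal D$ are connected.

**Definition 1** *A step transport is a smooth map $\mathcal S:\mathcal D\to T\mathcal M$ such that $\pi(\mathcal S(v))=R(v)$ and $\mathcal S_t(z):=\mathcal S(tz)/t\to z$ as $t\to0$ for every $z\in T\mathcal M$.*

The map $(z,t)\mapsto\mathcal S_t(z)$ extends smoothly to $t=0$. A backward retraction $R^{\rm bw}$ gives the step transport

$$\mathcal S(v)=-\big(R^{\rm bw}_y\big)^{-1}(x),\qquad x=\pi(v),\quad y=R^{\rm fw}(v), \tag{3}$$

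and a vector transport $\mathcal T$ gives $\mathcal S(v)=\mathcal T_v(v)$. Define

$$A(z)=\frac{\mathrm D}{\mathrm dt}\frac{\mathrm d}{\mathrm dt}R(tz)\Big|_{t=0},\qquad G(z)=\frac{\mathrm D}{\mathrm dt}\mathcal S_t(z)\Big|_{t=0}.$$

Both are homogeneous quadratic maps of each tangent space into itself. The retraction is of second order if $A=0$. For $v\neq0$, let

$$\ell(v)=\log\frac{\|\mathcal S(v)\|}{\|v\|}\in[-\infty,\infty),\qquad \theta(v)=\frac{\langle G(v),v\rangle}{\|v\|^2},$$

and set $\ell(0)=\theta(0)=0$. We have $\theta(tv)=t\theta(v)$ for all real $t$, but $\theta$ need not be linear. The integral $\int_\gamma\theta=\int\theta(\dot\gamma)\,\mathrm d\sigma$ depends only on the oriented curve $\gamma$ and changes sign with the orientation.

**Lemma 1** *Uniformly for base points in compact sets,*

$$\ell(v)=\theta(v)+O(\|v\|^2)\quad\text{as }v\to0. \tag{4}$$

*For the differentiated retraction, $G=A^{\rm fw}$. For (3), $G=\frac12(A^{\rm fw}+A^{\rm bw})$.*

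**Proof** For unit vectors $z$, the function $\ell(tz)=\log\|\mathcal S_t(z)\|$ is smooth in $(z,t)$ near $t=0$, and its $t$-derivative there is $\langle G(z),z\rangle$. This gives (4). For the differentiated retraction, $\mathcal S_t(z)=\frac{\mathrm d}{\mathrm dt}R(tz)$. For (3), use normal coordinates at $x$. Up to third-order terms, $y=v+\frac12A^{\rm fw}(v)$ and $R^{\rm bw}_y(w)=y+w+\frac12A^{\rm bw}(w)$. Solving $R_y^{\rm bw}(w)=0$ gives $-w=v+\frac12(A^{\rm fw}+A^{\rm bw})(v)+O(\|v\|^3)$. □

## 3 RCG without scaling

Write $g_k=\nabla f(x_k)$. We study the iteration

$$v_k=\alpha_k\xi_k\in\mathcal D,\quad x_{k+1}=R(v_k),\quad \eta_k=\mathcal S_{\alpha_k}(\xi_k),\quad \xi_{k+1}=-g_{k+1}+\beta_k\eta_k, \tag{5}$$

with one of the formulae

$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{\langle g_{k+1},\eta_k\rangle-\langle g_k,\xi_k\rangle}. \tag{6}$$

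The step lengths satisfy the modified Wolfe conditions of [19]. These consist of

$$f(x_{k+1})\le f(x_k)+c_1\langle g_k,v_k\rangle \tag{7}$$

and, for the two formulae respectively,

$$|\langle g_{k+1},\eta_k\rangle|\le-c_2\langle g_k,\xi_k\rangle,\qquad c_2<\tfrac12, \tag{8}$$

$$c_2\langle g_k,\xi_k\rangle\le\langle g_{k+1},\eta_k\rangle\le-c_3\langle g_k,\xi_k\rangle. \tag{9}$$

Here $0<c_1<c_2<1$, $c_2<c_3\le\infty$, and $c_1<\frac12$.

**Algorithm 1: RCG without scaling**

1. Choose $x_0\in\mathcal M$ and one formula in (6). Set $\xi_0=-g_0$.
2. For $k=0,1,\dots$, stop if $g_k=0$. Otherwise, choose $\alpha_k>0$ satisfying (7) and the corresponding condition (8) or (9), and update by (5).

With (3), this is the algorithm of [19] with $s_k\equiv1$. With the differentiated retraction and $\beta^{\rm FR}_k$, it is the method of [12].

A *run* is an infinite sequence generated by Algorithm 1. It is *bounded* if its iterates lie in a compact set, and it *stalls* if it is bounded and $\inf_k\|g_k\|>0$. We call Algorithm 1 *globally convergent* if no run stalls for any smooth $f$. Thus global convergence means that $\liminf_k\|g_k\|=0$ for every bounded run. The existence of admissible step lengths is a separate question, and in our counterexamples they are constructed explicitly.

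Define

$$\psi(z,t)=\langle\nabla f(R(tz)),\mathcal S_t(z)\rangle,$$

so that $\psi(\xi_k,\alpha_k)=\langle g_{k+1},\eta_k\rangle$. A step is *exact* if (7) holds and $\psi(\xi_k,\alpha_k)=0$. It is a *first exact step* if, moreover, $\alpha_k$ is the smallest positive zero of $\psi(\xi_k,\cdot)$. For the differentiated retraction, this is the first stationary point of $f$ on the search curve.

In a *free run*, we allow any $\xi_0$ with $\langle g_0,\xi_0\rangle=-\|g_0\|^2$. If all steps are exact, then $\langle g_k,\xi_k\rangle=-\|g_k\|^2$ for all $k$, conditions (8) and (9) hold, and the two formulae in (6) coincide.

A *closed chain* is a list of nonzero steps $v_1,\dots,v_m\in\mathcal D$ with $R(v_i)=\pi(v_{i+1})$, where indices are cyclic. It is *expanding* if $\sum_i\ell(v_i)>0$. The next result is an analogue of the passage from cyclic monotonicity to a potential [13]. Here the potential is automatically smooth.

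**Proposition 1** *No closed chain is expanding if and only if there is a smooth function $u$ on $\mathcal M$ such that*

$$e^{-u(R(v))}\|\mathcal S(v)\|\le e^{-u(\pi(v))}\|v\|\quad\text{for all }v\in\mathcal D. \tag{10}$$

*Every such function satisfies $\mathrm du=\theta$.*

**Proof** Inequality (10) says that $\ell(v)\le u(R(v))-u(\pi(v))$, and the right-hand side telescopes around a closed chain. Replacing $v$ by $tv$ and letting $t\downarrow0$ gives $\theta\le\mathrm du$. Both sides are odd, so they are equal.

Conversely, suppose that no closed chain is expanding. By (4), the sum of $\ell$ over the steps joining successive points of a fine partition of a piecewise regular curve $\gamma$ tends to $\int_\gamma\theta$. Hence $\int_\gamma\theta\le0$ for every loop, and reversing the loop gives equality. We may therefore define $u(x)$ by integrating $\theta$ from a fixed point to $x$. In a chart, the partial derivatives of $u$ are the smooth functions $\theta(\partial_i)$, so $u$ is smooth. Given $v\in\mathcal D$, complete it to a closed chain by finely partitioning a curve from $R(v)$ to $\pi(v)$. In the limit, $\ell(v)+u(\pi(v))-u(R(v))\le0$. □

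## 4 Global convergence

We first show that (10) is sufficient. We then derive the limit equation and use it to prove necessity.

### 4.1 A sufficient condition

The following lemma adapts the arguments of [3, 5, 9].

**Lemma 2** *A bounded run with $\sup_{i\le k}\sum_{j=i}^k\ell(v_j)<\infty$ does not stall.*

**Proof** We claim that there are positive multiples $p_k$ of $\xi_k$ and a constant $c>0$ such that

$$-\langle g_k,p_k\rangle\ge c,\qquad \|p_{k+1}\|^2\le e^{2\ell(v_k)}\|p_k\|^2+3\|g_{k+1}\|^{-2}. \tag{11}$$

For the Fletcher–Reeves formula, let $p_k=\xi_k/\|g_k\|^2$ and $r_k=-\langle g_k,p_k\rangle$. Then

$$p_{k+1}=\eta_k/\|g_k\|^2-g_{k+1}/\|g_{k+1}\|^2.$$

By (8), $|r_{k+1}-1|\le c_2r_k$. Induction from $r_0=1$ gives $\frac{1-2c_2}{1-c_2}\le r_k\le\frac1{1-c_2}$. Taking squared norms in the last display and using (8) gives (11).

For the Dai–Yuan formula, (9) inductively gives $\beta_k>0$ and $\langle g_{k+1},\xi_{k+1}\rangle=\beta_k\langle g_k,\xi_k\rangle<0$. Let $p_k=\xi_k/|\langle g_k,\xi_k\rangle|$. Then $p_{k+1}$ differs from $\eta_k/|\langle g_k,\xi_k\rangle|$ by a multiple of $g_{k+1}$, and $\langle g_{k+1},p_{k+1}\rangle=-1$. The Pythagorean theorem gives (11).

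Let $a_k=-\langle g_k,\xi_k\rangle/\|\xi_k\|$, which is a bounded positive sequence. By compactness, there are $\delta,L>0$ such that $|\psi(z,t)-\psi(z,0)|\le Lt$ for $0\le t\le\delta$ and all unit vectors $z$ at the iterates. Thus (8) or (9) implies

$$\|v_k\|\ge\min\{\delta,(1-c_2)a_k/L\}\ge c'a_k$$

for some $c'>0$. Summing (7) gives Zoutendijk's condition $\sum_k a_k^2<\infty$. Hence $\sum_k\|p_k\|^{-2}<\infty$. If the run stalled, (11) and the hypothesis would give $\|p_k\|^2=O(k)$, a contradiction. □

### 4.2 The limit equation

Where $\nabla f\neq0$, let $\nu=\nabla f/\|\nabla f\|^2$. Let $\mathcal H\subset T\mathcal M$ be the hypersurface of vectors at such points that are orthogonal to $\nabla f$. Define

$$\kappa(w)=\langle\operatorname{Hess}f[w],w\rangle+\langle\nabla f,G(w)\rangle,\qquad \kappa_0(w)=\langle\operatorname{Hess}f[w],w\rangle+\langle\nabla f,A(w)\rangle.$$

Thus $\kappa(w)=\partial_t\psi(w,0)$, and $\kappa_0(w)$ is the second derivative of $f(R(tw))$ at $t=0$. Let

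$$\mathcal H_+=\{w\in\mathcal H:\ \kappa(w)>0,\ \ \kappa_0(w)<2(1-c_1)\kappa(w)\}.$$

This set is open in $\mathcal H$ and invariant under positive scaling.

A *state* is a pair $(w,\epsilon)$ with $w\in\mathcal H$ and $\epsilon>0$. It represents the point $x=\pi(w)$ and the direction

$$\xi=\epsilon^{-1}\|\nabla f(x)\|^2z,\qquad z=w-\epsilon\nu(x).$$

For $a>0$, the pair $(aw,a\epsilon)$ represents the same point and direction. If $\psi(z,t)=0$ with $t>0$, substitution in (5) shows that the step $v=tz$ leads to the state $(\mathcal S_t(z),\epsilon)$. Condition (7) becomes

$$f(R(tz))\le f(x)-c_1t\epsilon. \tag{12}$$

**Lemma 3** *Let $w$ range over a compact subset of $\mathcal H_+$, and let $\epsilon>0$ be small. The first positive zero of $\psi(z,\cdot)$ is simple and satisfies (12) strictly. Along this step, $f$ stays at most $f(x)$ and decreases by $O(\epsilon^2)$. The new state is $(\Phi_\epsilon(w),\epsilon)$, where $\Phi_\epsilon(w)$ is smooth up to $\epsilon=0$ and $\Phi_0(w)=w$. The integral curves of the vector field $Z=\partial_\epsilon\Phi_\epsilon|_{\epsilon=0}$ on $\mathcal H_+$ satisfy*

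$$\frac{\mathrm dx}{\mathrm d\tau}=\frac{w}{\kappa(w)},\qquad \frac{\mathrm Dw}{\mathrm d\tau}=\frac{G(w)}{\kappa(w)}-\nu(x). \tag{13}$$

**Proof** We have $\psi(z,0)=-\epsilon$, and $\partial_t\psi(z,t)$ is bounded below by a positive constant on a fixed interval around $t=0$. By the implicit function theorem, the first positive zero is a smooth function $t=\epsilon/\kappa(w)+O(\epsilon^2)$. For $0<t'\le t$, Taylor's theorem gives

$$f(R(t'z))-f(x)=-t'\epsilon\left(1-\frac{t'}{t}\,\frac{\kappa_0(w)}{2\kappa(w)}+O(\epsilon)\right)<-c_1t'\epsilon.$$

Differentiating $\Phi_\epsilon(w)=\mathcal S_t(w-\epsilon\nu)$ at $\epsilon=0$ gives (13). □

Thus $\Phi_\epsilon$ is a consistent one-step method for $Z$. By the convergence theorem for such methods [8, Section II.3], $\Phi_\epsilon^N(w)$ differs by $O(\epsilon)$ from the flow of $Z$ at time $N\epsilon$. This estimate is uniform when $N\epsilon$ is bounded and the flow line stays in a compact subset of $\mathcal H_+$.

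After the time change $\mathrm d\sigma=\mathrm d\tau/\kappa(w)$, equation (13) becomes

$$\frac{\mathrm D\dot\gamma}{\mathrm d\sigma}=G(\dot\gamma)-\kappa(\dot\gamma)\nu(\gamma),\qquad \dot\gamma\in\mathcal H_+. \tag{14}$$

We call its solutions *gliding curves*. They lie in level sets of $f$, remain gliding curves when $\sigma$ is multiplied by a positive constant, and satisfy

$$\frac{\mathrm d}{\mathrm d\sigma}\log\|\dot\gamma\|=\theta(\dot\gamma). \tag{15}$$

We next reverse the roles and construct $f$ from a curve. Let $\gamma$ be an embedded regular arc or closed curve. Parametrize it with speed proportional to $\exp\int\theta$, so that (15) holds. Then

$$N=G(\dot\gamma)-\mathrm D\dot\gamma/\mathrm d\sigma$$

is orthogonal to $\dot\gamma$, and $N/\|\dot\gamma\|^2$ does not depend on the constant of proportionality. If $N$ never vanishes, we call $f$ *adapted* to $\gamma$ if $f=0$ on $\gamma$ and $\nabla f$ is a positive multiple of $N$ there.

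**Lemma 4** *If $N$ never vanishes, adapted functions exist. For every compact $K\subset\mathcal M$, there is $k_0$ with the following property. If $\gamma\subset K$ has geodesic curvature greater than $k_0$ everywhere, then $N$ never vanishes and $\gamma$ is a gliding curve of every adapted function.*

**Proof** In a tubular neighborhood, set $f(\exp_{\gamma(\sigma)}\zeta)=\langle N/\|N\|,\zeta\rangle$ for normal vectors $\zeta$, and multiply by a cutoff function. An arc is first prolonged slightly. This gives an adapted function.

For any adapted $f$, differentiating $\langle\nabla f,\dot\gamma\rangle=0$ gives $\kappa(\dot\gamma)=\langle\nabla f,N\rangle=\|\nabla f\|\|N\|$. Hence $N=\kappa(\dot\gamma)\nu$, which is the equation in (14). For a constant $C$ depending only on $K$,

$$\|N\|\ge(k_0-C)\|\dot\gamma\|^2,\qquad |\kappa_0(\dot\gamma)-\kappa(\dot\gamma)|\le C\|\nabla f\|\|\dot\gamma\|^2.$$

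Since $2(1-c_1)>1$, we have $\dot\gamma\in\mathcal H_+$ when $k_0$ is large. □

### 4.3 Stalling runs

**Definition 2** *A circuit with multiplier $\lambda>0$ is one of the following.*

1. *A gliding curve $\gamma:[0,T]\to\mathcal M$ with $\dot\gamma(T)=\lambda\dot\gamma(0)$.*
2. *Gliding curves $\gamma_i:[0,T_i]\to\mathcal M$, $1\le i\le m$, in a common level set, together with numbers $t_i>0$ such that $\mathcal S_{t_i}(\dot\gamma_i(T_i))=\dot\gamma_{i+1}(0)$. Here $\dot\gamma_{m+1}(0)$ means $\lambda\dot\gamma_1(0)$. The steps $t_i\dot\gamma_i(T_i)\in\mathcal D$ are called jumps.*

*A circuit is regular if, for each jump, the map*

$$(t,\sigma)\mapsto\big(f(R(t\dot\gamma_i(\sigma))),\ \psi(\dot\gamma_i(\sigma),t)\big) \tag{16}$$

*has a nonsingular Jacobian and satisfies $\partial_t\psi\ne0$ at $(t_i,T_i)$.*

By (15), $\log\lambda$ is the integral of $\theta$ over the curves plus the sum of $\ell$ over the jumps. The next proof uses the Lyapunov–Perron method. No stability or hyperbolicity of the circuit is needed.

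**Proposition 2** *If $f$ has a regular circuit with $\lambda>1$, then it has a stalling free run with exact steps. The iterates can be confined to any neighborhood of the curves of the circuit. All steps other than those that follow the jumps are the first exact steps of Lemma 3.*

**Proof** We treat a circuit with jumps. For a circuit without jumps, take $m=1$, omit the maps $J$ and $\Delta$ below, and set $\bar q=0$.

Let $\tau_i$ be the time that the flow of $Z$ takes from $\dot\gamma_i(0)$ to $\dot\gamma_i(T_i)$. For $(w,\epsilon)$ near $(\dot\gamma_i(T_i),0)$, regularity gives a smooth solution $t$ of $\psi(w-\epsilon\nu,t)=0$ near $t_i$. Put $J_{i,\epsilon}(w)=\mathcal S_t(w-\epsilon\nu)\in\mathcal H$.

Choose coordinates $y$ on $\mathcal H$ centered at $\dot\gamma_1(0)$. Given small $y$ and $q\in\mathbb R^m$, start from $y$. For $i=1,\dots,m$, follow the flow for time $\tau_i+q_i$ and apply $J_{i,0}$. Finally, divide the resulting vector by $\lambda$. Denote the result by $\Pi(y,q)$, and let $\Delta_i(y,q)$ be the decrease of $f$ in the $i$th jump.

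The maps $\Pi$ and $\Delta$ are smooth and vanish at the origin. Write $\Pi_y,\Pi_q,\Delta_y,\Delta_q$ for their partial derivatives there. The matrix $\Delta_q$ is lower triangular. Its diagonal entries are nonzero, because $f$ is constant along the flow and (16) is nonsingular. Therefore, the determinant of

$$H(\mu)=\Delta_q+\Delta_y(\mu I-\Pi_y)^{-1}\Pi_q$$

is a rational function with a nonzero limit at infinity. Choose $\mu\in(1/\lambda,1)$ such that $\Pi_y$ has no eigenvalue of modulus $\mu$ and $H(\mu)$ is invertible. Set

$$\bar q=H(\mu)^{-1}(1,\dots,1)^\top,\qquad \bar y=(\mu I-\Pi_y)^{-1}\Pi_q\bar q.$$

For small $\delta>0$, fix in advance the numbers

$$\epsilon_j=\delta^2\lambda^{-j},\qquad N_{j,i}=\left\lfloor(\tau_i+\delta\mu^j\bar q_i)/\epsilon_j\right\rfloor.$$

Round $j$ of the run starts in a state $(y_j,\epsilon_j)$. For $i=1,\dots,m$, it applies $\Phi_{\epsilon_j}$ exactly $N_{j,i}$ times and then applies $J_{i,\epsilon_j}$. Dividing both entries of the final state by $\lambda$ gives $(y_{j+1},\epsilon_{j+1})$. Since the numbers of steps are fixed, $y_{j+1}$ is a continuous function of $y_j$. The estimate following Lemma 3 gives

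$$y_{j+1}=\Pi(y_j,\delta\mu^j\bar q)+O(\epsilon_j).$$

Write $y_j=\delta\mu^j(\bar y+\zeta_j)$ and $B=\Pi_y/\mu$. Since $\epsilon_j\le\delta^2\mu^j$, this recursion becomes

$$\zeta_{j+1}=B\zeta_j+r_j(\zeta_j), \tag{17}$$

where $r_j$ is continuous and $|r_j|\le C\delta$ on the closed unit ball. The constant $C$ is independent of $j$ and $\delta$.

The matrix $B$ has no eigenvalue of modulus one. Let $P_{\rm s},P_{\rm u}$ be its stable and unstable spectral projections, and let $B_{\rm s},B_{\rm u}$ be the corresponding restrictions. Consider the map on sequences whose $j$th component is

$$\sum_{i=0}^{j-1}B_{\rm s}^{j-1-i}P_{\rm s}r_i(\zeta_i)-\sum_{i=j}^\infty B_{\rm u}^{j-1-i}P_{\rm u}r_i(\zeta_i).$$

The series converge geometrically, and every component is uniformly $O(\delta)$. For small $\delta$, this is a continuous self-map of the product of closed unit balls with the product topology. The Schauder–Tychonoff theorem provides a fixed point. It solves (17) and satisfies $\zeta_j=O(\delta)$.

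It remains to check (12). For the steps $\Phi_{\epsilon_j}$, it holds by Lemma 3. In the $i$th jump of round $j$, the function decreases by

$$\Delta_i(y_j,\delta\mu^j\bar q)+O(\epsilon_j)=\delta\mu^j(1+O(\delta)),$$

whereas (12) requires only $O(\epsilon_j)=O(\delta^2\mu^j)$. Hence all steps are exact for small $\delta$. The iterates of round $j$ lie within $O(\delta\mu^j)$ of the curves, on which $\nabla f\ne0$. Thus the run stalls. □

A change of $f$ near the initial point restores the standard start.

**Lemma 5** *Consider a free run with exact steps whose first step is given by Lemma 3. There is a smooth $\tilde f$, equal to $f$ outside an arbitrarily small ball around $x_0$, for which Algorithm 1 generates the same iterates with exact steps. First exact steps remain first exact steps, and the sublevel set $\{f\le f(x_1)\}$ is unchanged.*

**Proof** Let $p_0=\xi_0/\|g_0\|^2$ and $\tilde g_0=-p_0/\|p_0\|^2$. Then $\tilde g_0-g_0$ is orthogonal to $p_0$. Near $x_0$, define $l(R_{x_0}(v))=\langle\tilde g_0-g_0,v\rangle$, and put $\tilde f=f+\chi l$. Here $0\le\chi\le1$ is a cutoff function that equals one near $x_0$. Its support is a ball so small that $f$ and $\tilde f$ exceed $f(x_1)$ on it.

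We have $\nabla\tilde f(x_0)=\tilde g_0$ and $-\tilde g_0/\|\tilde g_0\|^2=p_0$. Also, $\tilde f(x_0)=f(x_0)$ and $\langle\tilde g_0,v_0\rangle=\langle g_0,v_0\rangle$. Thus the same step $v_0$ is exact and yields the same direction $\xi_1$.

Since $l$ vanishes on the first search curve, $\psi(p_0,t)$ changes only inside the ball, and only by $O(t)$. It therefore remains negative there if the ball is small. Later iterates, and the search arcs of later first exact steps given by Lemma 3, lie in $\{f\le f(x_1)\}$ and are unaffected. □

### 4.4 Characterization of global convergence

We can now prove the main result.

**Theorem 1** *For either formula in (6), the following are equivalent.*

*(a) Algorithm 1 is globally convergent.*

*(b) No closed chain is expanding.*

*(c) There is a smooth function $u$ satisfying (10). That is, $\mathcal S$ is nonexpansive in the metric $e^{-2u}\langle\cdot,\cdot\rangle$.*

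*If these conditions fail, then for some smooth, compactly supported $f$ there is a stalling run all of whose steps are exact.*

**Proof** Proposition 1 gives the equivalence of (b) and (c). Under (c), the sums in Lemma 2 are at most $u(x_{k+1})-u(x_i)$, so (a) follows.

Suppose that (c) fails. Let $\mathcal D'\subset\mathcal D$ be the open set on which $\mathrm DR_x(v)$ is invertible. It is dense and contains the zero section. By continuity, no $u$ satisfies (10) on $\mathcal D'$. Proposition 1, applied to $\mathcal D'$, gives an expanding chain $v_1,\dots,v_m$ in $\mathcal D'$. The map $v\mapsto(\pi(v),R(v))$ is a local diffeomorphism at each $v_i$. We can therefore move the vertices independently and assume that they are distinct.

*Step 1: construction of a circuit.* In the tangent space at $\pi(v_i)$, choose an embedded arc $\Gamma_i$ with nonzero curvature that starts in the direction of $\mathcal S(v_{i-1})$ and ends in the direction of $v_i$. A piece of a planar logarithmic spiral serves for any two directions. Place $\rho\Gamma_i$ in $\mathcal M$ by normal coordinates, where $\rho>0$ is small.

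There is a step $v_i^\rho$ from the end of the $i$th arc to the beginning of the next, and $v_i^\rho\to v_i$ as $\rho\to0$. Keeping its endpoints fixed, perturb $\Gamma_i$ by $o(1)$ in $C^\infty$ so that the end directions become those of $\mathcal S(v_{i-1}^\rho)$ and $v_i^\rho$. The resulting arcs $\gamma_i$ are disjoint, have length $O(\rho)$, and have geodesic curvature at least a positive constant times $1/\rho$.

By Lemma 4, they are gliding curves of one compactly supported function $f$ adapted to all of them. After scaling their parameters, they form a circuit with jumps $v_i^\rho$. Its multiplier satisfies

$$\log\lambda=\sum_i\ell(v_i^\rho)+O(\rho)>0$$

for small $\rho$, which we now fix.

*Step 2: regularity.* Consider one jump $v$, from $x$ to $y$. Regularity is unaffected by scaling the parameter of the preceding arc, so we assume that its final velocity is $v$. Put

$$g=\nabla f(y)\in\mathcal S(v)^\perp,\qquad h=\operatorname{Hess}f(y)[\mathcal S(v)],\qquad N=\kappa(v)\nu(x)\in v^\perp.$$

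The derivatives of $R(t\dot\gamma(\sigma))$ with respect to $t$ and $\sigma$ are

$$a=\mathrm DR_x(v)[v]\ne0,\qquad b=b_0-\mathrm DR_x(v)[N],$$

where $b_0$ depends only on $v$. The derivative $\partial_t\psi$ and the Jacobian determinant of (16) are polynomials in $(g,h,N)$. Their terms containing $h$ are, respectively,

$$\langle h,a\rangle\qquad\text{and}\qquad\big\langle h,\ \langle g,a\rangle b-\langle g,b\rangle a\big\rangle.$$

As $N$ ranges over $v^\perp$, the vector $b$ takes every value modulo $a$. For $g\neq0$, the linear map $b\mapsto\langle g,a\rangle b-\langle g,b\rangle a$ annihilates $a$ and is nonzero, because $\dim\mathcal M\ge2$. Hence neither polynomial vanishes identically.

Every small change of $(g,h,N)$ can be produced by changing the first and second derivatives of $f$ at $x$ and $y$. All endpoints of the arcs are distinct. Thus there is a function $f_1$, arbitrarily close to $f$ in $C^\infty$, for which both polynomials are nonzero at every jump. We choose it to vanish at the endpoints, with gradients orthogonal to the end directions.

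The gliding curves of $f_1$ through the initial and final velocities of $\gamma_i$ are both $C^\infty$-close to $\gamma_i$. Splice them in the middle with a cutoff function. The new arc has the same endpoints and end directions as $\gamma_i$, and its curvature still exceeds $k_0$. The function $f_1$ is adapted to it near both ends. Adaptedness is preserved by partitions of unity, so there is a compactly supported function adapted to all the new arcs that equals $f_1$ near their endpoints. By Lemma 4, we obtain a regular circuit. Its multiplier is close to $\lambda$ and hence greater than one.

Proposition 2 and Lemma 5 now give a stalling run with exact steps. □

**Remark 1** The steps of this run lie in a compact subset of $\mathcal D$, so the failure is not caused by unbounded derivatives. Since the steps are exact, necessity also holds for every formula that reduces to $\beta_k^{\rm FR}$ under exact line search, such as conjugate descent.

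**Corollary 1** *Suppose that $\theta=0$, or that $\mathcal M$ is compact and a transitive group of isometries commutes with $\mathcal S$. Then Algorithm 1 is globally convergent if and only if $\|\mathcal S(v)\|\le\|v\|$ for all $v\in\mathcal D$.*

**Proof** Any $u$ in (10) satisfies $\mathrm du=\theta$. In the second case, $\mathrm du$ is invariant under the group and vanishes at a maximum of $u$. In both cases, $u$ is constant. □

By Lemma 1, $\theta=0$ for the differentiated retraction and for (3) whenever the retractions involved are of second order.

### 4.5 Strongly convex functions

We say that $f$ is *strongly convex along a run* if, for some $c>0$ and all large $k$,

$$f(x_{k+1})\ge f(x_k)+\langle g_k,v_k\rangle+c\|v_k\|^2. \tag{18}$$

Such a run cannot contain infinitely many long steps, so only $\theta$ matters.

**Theorem 2** *(i) Suppose that $\theta=\mathrm du$ on an open set $U$. If a run eventually stays in a compact subset of $U$ and $f$ is strongly convex along it, then the run does not stall.*

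*(ii) Suppose that $\theta$ is not a closed one-form. Then there are a smooth $f$ and a stalling run with first exact steps along which $f$ is strongly convex. Moreover, $\{f\le f(x_1)\}$ is compact and geodesically convex, and $\operatorname{Hess}f$ is positive definite on this set.*

**Proof** (i) Conditions (7) and (18) give

$$c\|v_k\|^2\le\frac{1-c_1}{c_1}\big(f(x_k)-f(x_{k+1})\big).$$

Hence $\sum_k\|v_k\|^2<\infty$. By (4), $\ell(v_k)=u(x_{k+1})-u(x_k)+O(\|v_k\|^2)$ for large $k$, and Lemma 2 applies.

(ii) Suppose first that $\theta$ is not linear on some $T_p\mathcal M$. It is then nonlinear on some two-dimensional subspace. On the unit circle of this subspace, $\theta$ is the restriction of a cubic form. After rotating the axes, it equals a first harmonic plus $a\cos3\vartheta$ with $a>0$. For small $b>0$, let $\Gamma$ be the closed curve with mean zero and

$$\Gamma'(\vartheta)=(1+b\cos3\vartheta)(\cos\vartheta,\sin\vartheta).$$

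In normal coordinates at $p$, the curve $\gamma=\rho\Gamma$ satisfies $\int_\gamma\theta=\pi ab\rho+O(\rho^2)$.

Otherwise, $\theta$ is a smooth one-form and $\mathrm d\theta\neq0$ at some point $p$. Let $\Gamma$ be the unit circle in a plane on which $\mathrm d\theta$ is nonzero. By Stokes' theorem, one orientation of $\gamma=\rho\Gamma$ gives $\int_\gamma\theta=a\rho^2+O(\rho^3)$ with $a>0$.

In both cases, use the coordinates $y=x/\rho$ and divide the metric by $\rho^2$. As $\rho\to0$, the metric tends to the Euclidean one and $G$ tends to zero, in $C^\infty$ on $|y|\le3$. Take $b$ and then $\rho$ small. Then $\Gamma$ is $C^\infty$-close to a unit circle, and $N/\|N\|$ is close to its outward radial field.

Compose $|y|^2-1$ with a diffeomorphism near the identity that maps $\Gamma$ to this circle. Then add a small term, linear in the normal coordinates near $\Gamma$, that makes the gradient parallel to $N$. We obtain an adapted function $F$ that is as close as we wish to $|y|^2-1$ in $C^2$.

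Let $f=\rho^2F$ on the geodesic ball $|y|\le2$, and extend it smoothly so that $f\ge\rho^2$ outside. On this ball, which is geodesically convex, $\nabla f=O(\rho)$ and $\operatorname{Hess}f$ is close to twice the identity. Hence $\kappa(w)$ and $\kappa_0(w)$ are close to $2\|w\|^2$, so $\dot\gamma\in\mathcal H_+$. As in the proof of Lemma 4, $\gamma$ is a gliding curve. It is a circuit without jumps, with multiplier $\exp\int_\gamma\theta>1$.

Proposition 2 and Lemma 5 give the run. Its steps tend to zero, so the estimate for $\kappa_0$ gives (18). Its sublevel set lies in the ball, which proves the remaining claims. □

On a simply connected manifold, the two cases of Theorem 2 are complementary. Case (i) includes pairs of first-order retractions whose accelerations cancel, such as the exponential maps of dual torsion-free connections [4].

**Remark 2** Let $s(v)>0$ be a smooth scaling factor that equals one on the zero section. Then $s\mathcal S$ is a step transport, and its function $\theta$ differs from that of $\mathcal S$ by a linear form. If $\theta$ is nonlinear, no smooth factor restores convergence. If $\theta=0$, a factor $s=1+O(\|v\|^2)$ does so exactly when $s(v)\|\mathcal S(v)\|\le\|v\|$. This explains both the nonsmoothness and the size of the factor in [18, 19].

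## 5 Consequences for practical retractions

In this section, we apply the criteria to the retractions used in [19] and to variable preconditioners. Matrix manifolds carry the Frobenius metric.

### 5.1 The Stiefel manifold

Consider $\mathrm{St}(n,r)$ with $n\ge3$ and $r\ge2$, or a component of it when $n=r$. Let $R^{\rm fw}_X(\xi)=\mathrm{qf}(X+\xi)$. The triangular factor $U$ of $X+t\xi$ satisfies $U^\top U=I+t^2\xi^\top\xi$. Expanding $(X+t\xi)U^{-1}$ and projecting its second derivative onto the tangent space gives

$$A^{\rm qr}(\xi)=X(L-L^\top), \tag{19}$$

where $L$ is the strictly lower triangular part of $\xi^\top\xi$.

Take $X=[e_1,\dots,e_r]$ and $\xi_{ij}=(e_ie_j^\top-e_je_i^\top)X$. Each $\xi_{ij}^\top\xi_{ij}$ is diagonal, so $A^{\rm qr}(\xi_{ij})=0$. However, $\langle A^{\rm qr}(\xi),\xi\rangle=2$ for $\xi=\xi_{21}+\xi_{31}+\xi_{32}$. For $n=r=3$, this is the vector in [17, Example 2.1]. Thus $\langle A^{\rm qr}(\xi),\xi\rangle/\|\xi\|^2$ is not linear.

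The orthographic retraction is of second order [2]. The second derivative of the Cayley retraction curve is $W\xi$ with $W$ skew-symmetric, so $\langle A^{\rm ct}(\xi),\xi\rangle=0$. Lemma 1 and Theorem 2 now give the following.

**Corollary 2** *Combine the QR retraction with the inverse orthographic, inverse QR, or inverse Cayley retraction, or with the differentiated QR retraction. In each case, Algorithm 1 with first exact steps can stall inside a sublevel set on which the objective function is geodesically strongly convex.*

### 5.2 The fixed-rank manifold

Consider $m\times n$ matrices of rank $r$ with $1\le r<\min\{m,n\}$, and let both retractions be orthographic. Then $\theta=0$. Write $P_X$ and $P_X^\perp$ for the tangent and normal projections. The step from $X$ to a nearby $Y$ is $v=P_X(Y-X)$, and $\mathcal S(v)=P_Y(Y-X)$. Hence

$$\|\mathcal S(v)\|^2-\|v\|^2=\|P_X^\perp Y\|^2-\|P_Y^\perp X\|^2.$$

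Let $X=\operatorname{diag}(1,0)\oplus I_{r-1}$ and $Y=aww^\top\oplus I_{r-1}$, padded with zeros, where $w=(\cos\varphi,\sin\varphi)^\top$. The difference equals $(a^2-1)\sin^4\varphi$, which is positive for some $Y$ arbitrarily near $X$. By Corollary 1, the unscaled method is not globally convergent, however small $\mathcal D$ is.

In contrast, let $R^{\rm fw}$ be the projective retraction on any Euclidean submanifold, and keep the inverse orthographic retraction. Since $x+v-y$ is normal at $y=R^{\rm fw}(v)$, we have $\mathcal S(v)=P_yv$. Thus (10) holds with $u=0$, and no scaling is needed.

### 5.3 Variable preconditioners

Let $\mathcal M\subset\mathbb R^n$ be open and convex, with metric $v^\top M(x)v$. Let both retractions be $x+v$, with all steps inside $\mathcal M$ admissible. Algorithm 1 is then ordinary nonlinear CG with the position-dependent preconditioner $M(x)$.

**Corollary 3** *This method is globally convergent if and only if there is a smooth positive function $a$ such that $a(x+tv)\,v^\top M(x+tv)v$ is independent of $t$ along every line segment in $\mathcal M$.*

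**Proof** Applying (10) to a step and to its reverse forces equality. With $a=e^{-2u}$, equality in (10) is the stated condition. □

For example, the Poincaré ball metric satisfies this condition, although (2) fails. For $M(x)=\operatorname{diag}(1/x_i)$ on the positive orthant, $\theta(v)=-\frac12\sum_i v_i^3/\sum_i v_i^2$ at $x=(1,\dots,1)$. This is nonlinear, so Theorem 2(ii) applies.

## 6 A robust example on the rotation group

Proposition 2 constructs individual runs, which may be unstable. We now exhibit an attracting circuit for a linear objective function.

Let $\mathcal M=\mathrm{SO}(3)$ with the QR retraction. Let $\mathcal S$ come from either the inverse QR or the differentiated QR retraction, so that $G=A^{\rm qr}$. Define

$$f_0(X)=e^\top Xd,\qquad e=(1,-1,1)^\top,\quad d=(-2,1,0)^\top.$$

The minimum of $f_0$ is $-\sqrt{15}$.

**Theorem 3** *Use first exact steps at every iteration.*

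*(i) For every $f$ sufficiently close to $f_0$ in $C^\infty$, there is a nonempty open set of initial states whose free runs stall near the level $-3$.*

*(ii) There is a nonempty open set of pairs $(f,x_0)\in C^\infty(\mathcal M)\times\mathcal M$ for which the run with $\xi_0=-\nabla f(x_0)$ stalls. In particular, for some polynomial $f$, the runs from an open set of initial points stall.*

**Proof** Identify the tangent vector $X\hat\omega$ with $\omega\in\mathbb R^3$, where $\hat\omega y=\omega\times y$. Halving the metric does not change the iterates, so we use the norm $|\omega|$. The covariant acceleration of a curve is $\dot\omega$, and (19) becomes

$$G(\omega)=(-\omega_2\omega_3,\ \omega_1\omega_3,\ -\omega_1\omega_2)^\top.$$

Let $a=X^\top e$. Then $\dot a=a\times\omega$, $f_0=\langle a,d\rangle$, and $\nabla f_0=d\times a$. The elements of $\mathcal H$ are the combinations of $a$ and $d$. We consider those of the form $\omega=p(a+rd)$ with $p>0$.

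On the level $f_0=-3$, we have $|a|^2=3$, $|d|^2=5$, and $\langle a,d\rangle=-3$. The basis dual to $(a,d)$ in their span is $\big((5a+3d)/6,\ (a+d)/2\big)$. Parametrize the circle of possible vectors $a$ by $\mathrm da/\mathrm d\varphi=a\times d$ and $a(0)=e$. Equation (14) says that $\dot\omega-G(\omega)$ is parallel to $d\times a$. Taking inner products with the dual basis and rescaling time by $p$, we obtain

$$\varphi'=r,\qquad r'=\tfrac12\langle G(a+rd),a+d\rangle-\tfrac r6\langle G(a+rd),5a+3d\rangle. \tag{20}$$

We have

$$G(e)=(1,1,1)^\top,\qquad d\times e=(1,2,1)^\top,\qquad e+d=(-1,0,1)^\top,$$

and $\mathrm DG(e)[h]=(h_3-h_2,\ h_1+h_3,\ h_1-h_2)^\top$. Therefore, the origin is an equilibrium of (20), with linearization

$$\varphi'=r,\qquad r'=-2\varphi-\tfrac43r.$$

It is a sink. It corresponds to the closed geodesic $t\mapsto\exp(t\hat e)$, on which $f_0$ is constant. On this curve, $\kappa(e)=\kappa_0(e)=\langle d\times e,G(e)\rangle=4$ and $\theta(e)=\frac13$. In particular, its velocities belong to $\mathcal H_+$.

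Normalize states by $\|w\|=1$, and let $\bar Z$ be the vector field that $Z$ induces on unit vectors. Near the closed orbit, $(\varphi,r,f_0)$ are transverse coordinates on the unit vectors in $\mathcal H$. Let $V(\varphi,r)$ be a quadratic Lyapunov function for the sink. Choose $\rho$ and then $\rho'$ small. The compact set

$$K=\{V\le\rho,\ |f_0+3|\le\rho'\}$$

then lies in $\mathcal H_+$, and $\theta>0$ on it. Moreover, $\bar ZV<0$ on the part where $V\ge\rho/2$.

By Lemma 3, one step from a state in $K$, followed by normalization, satisfies

$$V_+=V+\epsilon\bar ZV+O(\epsilon^2),\qquad \epsilon_+=\epsilon-\epsilon^2\frac{\theta(w)}{\kappa(w)}+O(\epsilon^3).$$

For small $\epsilon$, it follows that $V_+\le\rho$ and $\epsilon_+<\epsilon$. The objective function decreases by $O(\epsilon^2)\le C(\epsilon-\epsilon_+)$. Hence its total decrease is at most $C\epsilon_0$ while the run stays in $K$. By induction, every state with $V<\rho$, $|f_0+3|<\rho'/2$, and sufficiently small $\epsilon_0$ remains in $K$ forever. Its run stalls.

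Extend $V$ smoothly to nearby unit tangent vectors. When $f_0$ is replaced by a nearby function, the hypersurface $\mathcal H$, the set $K$, and the field $\bar Z$ change only slightly. The strict inequalities above persist, and the constants in Lemma 3 are uniform. This proves (i).

For (ii), take one of these runs for $f_0$ whose second state still lies in the open set just described. Apply Lemma 5. It gives $\tilde f$, which equals $f_0$ outside a closed ball $B$ on which $f_0>f_0(x_1)$. The first zero at the first iteration is simple, and (7) is strict. Thus, for small $h\in C^\infty(\mathcal M)$ and initial points near $x_0$, the first exact step for $\tilde f+h$ exists and reaches a state covered by (i) for $f_0+h$. By Lemma 3, all later search arcs avoid $B$. They are therefore also search arcs for $\tilde f+h$, and this run stalls. Finally, polynomials are dense in $C^\infty(\mathrm{SO}(3))$. □

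Part (i) includes the orthogonal Procrustes objectives $\operatorname{tr}(C^\top X)$ for all matrices $C$ near $ed^\top$.

## 7 Conclusions

We have characterized the inverse retractions and vector transports for which the unscaled Riemannian Fletcher–Reeves and Dai–Yuan methods are globally convergent. Up to a conformal factor determined by the second derivatives of the retractions, the inequality of Ring and Wirth is the exact condition. For strongly convex functions, it is replaced by an integrability condition on $\theta$. The scaling of Sato and Iwai is therefore an essential part of these algorithms, and omitting it can cause a failure that survives perturbation.

The counterexamples rely on long sequences of short steps, which are interrupted by restarts and by formulae of Polak–Ribière type. Finding the corresponding criterion for hybrid formulae remains open.
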